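# Asymptotically Tight Inapproximability for Boolean Constraints of Fourier Degree $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic program that Goemans and Williamson use for MAX DICUT is the maximum constraint satisfaction problem for Boolean predicates of Fourier degree two. Their guarantee of .79607 is about 3.18 times that of a random assignment. We determine how far this gain extends to predicates of degree $d$, for which a random assignment guarantees $2^{-d}$. For every $d\ge 3$, any guarantee above $4\cdot 2^{-d}$ is NP-hard to achieve, even on almost satisfiable instances. The best previous limit, inherited from predicates of arity $d$, was about $d\cdot 2^{-d}$. We then show that the basic semidefinite relaxation has integrality ratio $(4-\Theta(1/d))\,2^{-d}$ as $d\to\infty$. An explicit randomized rounding attains the lower estimate. Under the Unique Games Conjecture, the upper estimate is also an NP-hardness bound.

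## 1. Introduction

A predicate $P:\{-1,1\}^k\to\{0,1\}$ agrees with a unique multilinear real polynomial, whose degree is called the *(Fourier) degree* of $P$. Fix $d$. An instance of MAX DEG-$d$ consists of Boolean variables and nonnegatively weighted constraints, each a predicate of degree at most $d$. The goal is an assignment that satisfies the largest possible weight. A constraint may involve many more than $d$ variables. For example, the predicate stating that three variables are equal,
$$\mathrm{EQ}(x_1,x_2,x_3)=\tfrac14(1+x_1x_2+x_1x_3+x_2x_3),$$
has degree two. Every nonzero predicate of degree $d$ accepts at least a $2^{-d}$ fraction of its inputs, so a random assignment has performance guarantee $2^{-d}$.

The reach of the method of Goemans and Williamson [1995] is set by degree rather than arity. To handle MAX DICUT, they introduce a program (Q″) whose terms are copies of EQ applied to literals. They prove that a random hyperplane achieves the ratio $\beta>.79607$ for it. As we note in Section 2, (Q″) is exactly MAX DEG-2. De and Mossel [2013] showed that $\beta$ is optimal for these constraints under the Unique Games Conjecture (UGC) of Khot [2002]. In degree two, then, semidefinite programming multiplies the trivial guarantee by $4\beta\approx 3.18$. We ask how large this multiplier can be in higher degree.

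For predicates of *arity* $d$, the multiplier grows linearly. Following Hast [2005], Charikar et al. [2009], and Makarychev and Makarychev [2014], Bakshi [2026] obtained the guarantee $d\,2^{-d}-\epsilon$ for $d\ge10$; see also Makarychev [2026]. These algorithms extend to decision trees of depth $d$, which are sums of conjunctions. Hardness of the same order was proved under the UGC by Samorodnitsky and Trevisan [2006] and Austrin and Mossel [2009], and without it by Chan [2016]. The sharpest bound, due to De and Mossel [2013], is $2\lceil (d+1)/2\rceil\,2^{-d}$ under the UGC.

Degree has been studied as a parameter for the exact solution of constraint problems [Jansen and Włodarczyk 2020]. For approximation, we know of no asymptotic bounds beyond those just listed, which place the multiplier for MAX DEG-$d$ between $1$ and about $d$. We show that it tends to $4$, and we find the order of the next term.

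1. For every $d\ge3$ and $\epsilon>0$, it is NP-hard to distinguish instances in which a $1-\epsilon$ fraction of the weight can be satisfied from those in which at most $4\cdot2^{-d}+\epsilon$ can be (Theorem 6.1).
2. For every $d\ge 8$, the basic semidefinite relaxation has integrality ratio below $(4-\frac1{100d})2^{-d}$ (Theorem 5.1). Under the UGC, this ratio is NP-hard to achieve (Theorem 6.2).
3. For an absolute constant $c_0$ and every fixed $d$, a randomized polynomial-time algorithm achieves $(4-c_0/d)2^{-d}$ times the value of the relaxation (Theorem 3.1).

The constant $c_0$ is very large, so the third result has content only for large $d$. Small degrees do behave differently: for $d=4$ it is NP-hard to achieve a multiplier above $2$.

The first result comes from applying Chan's theorem to the predicate "this $3\times m$ sign matrix has rank one." The second uses products of the terms of (Q″). Its instance lives in Gaussian space, in the manner of Feige and Schechtman [2002]. It mixes local configurations that call for incompatible roundings, an idea used by Austrin [2010] and Brakensiek et al. [2021].

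Most of the work goes into the third result, which shows that no other predicates give much stronger lower bounds. It rests on a structure theorem for degree-$d$ predicates of density at most $K2^{-d}$. For $K=1$ and $K=2$, descriptions in terms of affine subspaces follow from Rothschild and van Lint [1974] and Xie et al. [2021]. Kasami and Tokura [1970] treat the analogous question over $\mathbb F_2$ for $K<2$. We handle every constant $K$, starting from a theorem of Green and Sanders [2008], and we show that real degree forces a product of all-equal predicates on sets of odd size.

Section 2 gives the relaxation and the algorithm. Section 3 analyzes the algorithm, and Section 4 proves the structure theorem. The lower bounds are in Sections 5 and 6, which can be read directly after Section 2. Section 7 lists open problems.

## 2. The Relaxation and the Randomized Algorithm

We identify a predicate $P$ with the set of inputs it accepts, and write $\delta(P)$ for its density. Its Fourier expansion is $P=\sum_S\hat P(S)\chi_S$, where $\chi_S=\prod_{i\in S}x_i$. We write EQ for the all-equal predicate on any number of arguments. On an odd number $s$ of arguments it has degree $s-1$.

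Negating or identifying variables does not raise the degree. A predicate of degree $d$ depends on at most $d2^{d-1}$ variables [Nisan and Szegedy 1994], so MAX DEG-$d$ has finitely many types of constraint.

**Lemma 2.1.** *If a predicate $P$ has degree at most $d$, then every $\hat P(S)$ is an integer multiple of $2^{-d}$. In particular $\delta(P)=K2^{-d}$ for an integer $K$, and $\sum_S|\hat P(S)|\le K$.*

*Proof.* By Möbius inversion, $P$ has integer coefficients as a polynomial in the variables $(1-x_i)/2$. This gives the first claim. By Parseval's identity, $\sum|\hat P(S)|\le2^d\sum\hat P(S)^2=2^d\delta(P)$. ∎

Let constraint $P_j$ have weight $w_j$ and involve the variables in $S_j\subseteq\{1,\dots,n\}$. Put $x_0=1$. The basic relaxation has a unit vector $v_i$ for each $0\le i\le n$, and a probability distribution $\mu_j$ on $\{-1,1\}^{S_j}$ for each $j$:

$$
\text{(R)}\qquad
\begin{aligned}
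\text{Maximize}\quad&\sum_j w_j\,\mu_j(P_j)\\
\text{subject to}\quad& \mathrm E_{\mu_j}[x_ax_b]=v_a\cdot v_b\qquad\forall j,\ \forall a,b\in S_j\cup\{0\}.
\end{aligned}
$$

Its value $Z_R$ is at least the optimum $Z^*$. The *integrality ratio* is the infimum of $Z^*/Z_R$ over all instances.

Put $\kappa=2/\sqrt d$. The algorithm is as follows.

1. Solve (R).
2. With probability $1/2$, output a uniformly random assignment.
3. Otherwise, draw a standard Gaussian vector $r$ and put $\theta_i=\kappa\,r\cdot v_i$. Choose $y_0,\dots,y_n\in\{-1,1\}$ independently with $\Pr[y_i=s]=e^{s\theta_i}/(2\cosh\theta_i)$. Output $x_i=y_0y_i$.

Step 3 belongs to the family of roundings of Feige and Langberg [2006]. Bakshi [2026] also uses a signal of variance $\Theta(1/d)$. For fixed $d$, the steps can be carried out in polynomial time with an arbitrarily small loss, which we absorb into $c_0$.

### 2.1. Degree two

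We check that MAX DEG-2 is the program (Q″), that is, the problem with constraints EQ on at most three literals. Let $P$ have degree at most two. Multiply its linear terms by a new variable $x_0$, as Goemans and Williamson do.

The coefficients of $2P-1$ are multiples of $1/2$, and their squares sum to $1$. If $2P-1$ is a single signed monomial, there is nothing to prove. Otherwise $2P-1=(e_1+e_2+e_3+e_4)/2$ for signed monomials $e_i$. Since its values are $\pm1$, we have $e_1e_2e_3e_4=-1$, and hence
$$P=\tfrac14(1+e_1)(1+e_2)+\tfrac14(1+e_3)(1+e_4).$$
Viewed as edges, the monomials form a four-cycle, or a triangle together with the constant. If we number them along the cycle, each summand is zero or is EQ on at most three literals.

## 3. Analysis of the Algorithm

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, for every $d$, the algorithm satisfies each constraint $P_j$ with probability at least $(4-c_0/d)\,2^{-d}\mu_j(P_j)$. Its expected value is therefore at least $(4-c_0/d)\,2^{-d}Z_R$.*

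Call a nonzero predicate *$M$-simple* if it has the form
$$g(x_A)\prod_{B\in\mathcal B}\mathrm{EQ}(\sigma_ix_i:i\in B),\tag{1}$$
where $A$ and the sets in $\mathcal B$ partition the variables, every $|B|$ is odd, the $\sigma_i$ are signs, and $g$ accepts at most $M$ inputs. The theorem follows from the next two statements.

**Theorem 3.2.** *For every $K$ there is an $M$ such that, for all $d$, every predicate of degree at most $d$ and density at most $K2^{-d}$ is a disjoint union of at most $K$ predicates, each of which is $M$-simple and has degree at most $d$.*

**Lemma 3.3.** *Fix $K$ and $M$. Let $P$ be an $M$-simple predicate on the variables $S_j$, with $2^{-d}\le\delta(P)\le K2^{-d}$ and $p=\mu_j(P)\ge1/8$. For large $d$, the assignment of Step 3 satisfies $P$ with probability at least*
$$\delta(P)\,\bigl(8p-1-O(1/d)\bigr).$$
*The implied constants depend only on $K$ and $M$.*

*Proof of Theorem 3.1.* By increasing $c_0$, we may assume that $d$ is large. If $\delta(P_j)\ge8\cdot2^{-d}$, Step 2 alone suffices. Otherwise, decompose $P_j$ by Theorem 3.2 with $K=7$. Both sides of the desired inequality are additive, so we may consider a single piece $P$. It has degree at most $d$, so $\delta(P)\ge 2^{-d}$.

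Let $p=\mu_j(P)$. If $p<1/8$, Step 2 contributes at least $2^{-d}/2\ge4p\,2^{-d}$. If $p\ge1/8$, the two steps together contribute at least
$$\tfrac12\delta(P)+\tfrac12\delta(P)\bigl(8p-1-O(1/d)\bigr)\ \ge\ \bigl(4-O(1/d)\bigr)2^{-d}p.\qquad∎$$

*Proof of Lemma 3.3.* Let $\psi(t)=\mathrm E\ln\cosh(\sqrt t\,\xi)$, where $\xi$ is standard normal. This function is nonnegative and increasing, and
$$\frac t2-\frac{t^2}4\le\psi(t)\le\frac t2,\qquad\quad\psi(t)\ge\frac{\lambda\sqrt t}2-\lambda^2\quad(0\le\lambda<1).\tag{2}$$
The first pair of bounds follows from $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$. For the last, the weighted arithmetic–geometric mean inequality gives
$$\ln\cosh u\ge\lambda|u|-\tfrac{1+\lambda}2\ln(1+\lambda)-\tfrac{1-\lambda}2\ln(1-\lambda)\ge\lambda|u|-\lambda^2,$$
and $\mathrm E|\xi|\ge1/2$.

Write $P$ as in (1) and let $a=|A|$. Given $r$, the factors of (1) depend on disjoint sets of the $y_i$. Hence
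$$\frac{\Pr[P\mid r]}{\delta(P)}=\left(\frac1{|g|}\sum_{z\in g}\frac{\cosh(\theta_0+\sum_{i\in A}z_i\theta_i)}{\prod_{i\in A\cup\{0\}}\cosh\theta_i}\right)\prod_{B\in\mathcal B}\frac{\cosh(\sum_{i\in B}\sigma_i\theta_i)}{\prod_{i\in B}\cosh\theta_i}.$$
Put $v_z=v_0+\sum_{i\in A}z_iv_i$ and $v_B=\sum_{i\in B}\sigma_iv_i$. Apply $X\ge1+\ln X$ for each $r$ and $z$, and average. This gives $\Pr[P]/\delta(P)\ge1+\Lambda_A+\sum_B\Lambda_B$, where
$$\Lambda_A=\frac1{|g|}\sum_{z\in g}\psi(\kappa^2\|v_z\|^2)-(a+1)\psi(\kappa^2),\qquad\Lambda_B=\psi(\kappa^2\|v_B\|^2)-|B|\psi(\kappa^2).$$

We claim that a set $B$ of size $s$ satisfies
$$\Lambda_B\ge\tfrac12\kappa^2(4p-1)(s-1)-2000\,\kappa^4(s-1).\tag{3}$$
If $s=1$, both sides vanish. Let $s\ge3$. The sum $\sum_{i\in B}\sigma_ix_i$ is odd, and it equals $\pm s$ whenever $P$ holds. The constraints of (R) therefore give
$$\|v_B\|^2\ge ps^2+(1-p)\ge1+4p(s-1).$$
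If $s<324$, the first pair of bounds in (2) yields (3), since the error is at most $4\kappa^4s^2\le2000\kappa^4(s-1)$. If $s\ge324$, use $\|v_B\|\ge s/3$ and the last bound in (2) with $\lambda=18\kappa$. Then
$$\psi(\kappa^2\|v_B\|^2)\ge3\kappa^2s-324\kappa^2\ge2\kappa^2s.$$
So $\Lambda_B\ge\frac32\kappa^2s$, which again implies (3).

Next, some $z\in g$ has $\mu_j(x_A=z)\ge1/(8M)$, and so $\|v_z\|\ge(a+1)/(3M)$. Keep only this term of the sum in $\Lambda_A$, and use (2) with $\lambda=12M^2\kappa$. We obtain
$$\Lambda_A\ge2\kappa^2(a+1)-144M^3\kappa^2-\tfrac12\kappa^2(a+1)\ge\tfrac12\kappa^2(4p-1)a-144M^3\kappa^2.\tag{4}$$

Let $\ell=a+\sum_B(|B|-1)$. Since $\delta(P)=|g|\,2^{-\ell}$, we have $\ell=d+O(1)$. Adding (3) and (4) and using $\kappa^2=4/d$ gives
$$\Lambda_A+\sum_B\Lambda_B\ge2(4p-1)-O(1/d).\qquad∎$$

## 4. Predicates of Small Density

We now prove Theorem 3.2. Fix a nonzero predicate $P$ on $k$ variables, of degree at most $d$ and density at most $K2^{-d}$, with $K$ an integer. A quantity is *bounded* if it is at most a function of $K$ alone.

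We regard $\{-1,1\}^k$ as a group, and index its characters by words of $\mathbb F_2^k$. The *spectrum* of a function is the support of its Fourier transform. We use the following result.

**Theorem 4.1** [Green and Sanders 2008, Theorem 1.3]. *A predicate $P$ with $\sum_S|\hat P(S)|\le K$ is a sum of at most $2^{2^{O(K^4)}}$ functions $\pm1_W$, where the $W$ are subgroups.*

A *flat* is a nonempty set defined by equations $x_a=\pm x_b$ with $0\le a,b\le k$, where $x_0=1$. Equivalently, it is given by a partition of $\{0,\dots,k\}$ into *blocks* and by signs $\sigma_i$, and it consists of the $x$ for which $\sigma_ix_i$ is constant on each block. The block containing $0$ is the *root*. The other blocks are *free*, and their number is the dimension of the flat. A flat is *odd* if all its free blocks have odd size.

We first split $P$ into cosets, then split the cosets into odd flats, and finally group the flats into pieces of degree at most $d$. The device of merging objects until they are far apart, used twice below, is familiar from work on depth-three circuits [Karnin and Shpilka 2009].

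### 4.1. Decomposition into cosets

**Lemma 4.2.** *There are a bounded $L$ and a partition of $P$ into nonempty sets $F_b$ with the following properties. Each $F_b$ is a union of cosets of a subgroup $W_b$, and there are at most $L$ cosets in all. The spaces $C_b=W_b^\perp$ satisfy*
$$|\dim C_b-d|\le L,\qquad\dim(C_b\cap C_c)\le d-2^{4L+1}-3L\quad(b\ne c).$$

*Proof.* Consider representations $P=\sum_bF_b$ in which each $F_b$ is a signed sum of indicators of cosets of a subgroup $W_b$, with at most $L$ terms in all and $L\ge K$. Lemma 2.1 and Theorem 4.1 give one with $L$ bounded.

Put $\Psi=\Psi(L)=2^{4L+1}+4L$. Suppose that, for some $b\neq c$, the subgroup $W_b\cap W_c$ has index at most $2^\Psi$ in both $W_b$ and $W_c$. Then replace $F_b$ and $F_c$ by their sum, with subgroup $W_b\cap W_c$, and replace $L$ by $2^\Psi L$. Discard any $F_b$ that is identically zero. Each step reduces the number of summands, so the process ends with $L$ bounded. Writing $k_b=\dim C_b$, we then have
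$$\max(k_b,k_c)-\dim(C_b\cap C_c)>\Psi\qquad(b\neq c).\tag{5}$$
Note that a coset of $W_c$ covers at most a fraction $2^{\dim(C_b\cap C_c)-k_c}$ of a coset of $W_b$.

Choose $b$ with $k_b$ smallest, and a coset of $W_b$ on which $F_b\ne0$. By (5), the other summands all vanish on at least half of this coset. Hence $2^{-k_b-1}\le K2^{-d}$, and so $k_b\ge d-L$.

Next choose $b$ with $k_b$ largest. On the quotient by $W_b$, the function $F_b$ has support of size at most $L$. By the uncertainty principle for finite abelian groups, its spectrum occupies at least a fraction $1/L$ of $C_b$. By (5), the other spaces $C_c$ cover at most a fraction $L2^{-\Psi}<1/L$ of $C_b$. So $\hat P(S)=\hat F_b(S)\ne0$ for some $S$. Lemma 2.1 gives $2^{-d}\le|\hat F_b(S)|\le L2^{-k_b}$, and so $k_b\le d+L$.

Thus $|k_b-d|\le L$ for every $b$, and (5) gives the bound on intersections. Finally, the other summands cover at most a fraction $L2^{2L-\Psi}<1$ of any coset of any $W_b$. So $F_b$ agrees with $P$ at some point of each coset, and takes only the values $0$ and $1$. ∎

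### 4.2. Decomposition into odd flats

The functions $F_b$ may have degree above $d$, since their Fourier coefficients can cancel. The first lemma below limits the excess. The second turns a small excess into a decomposition.

**Lemma 4.3.** *Let $\mathcal A\subseteq\mathbb F_2^k$ be an affine space of dimension at least $d-t$. Suppose that its words of weight above $d$ are covered by at most $L$ affine subspaces of $\mathcal A$, each of codimension at least $2^{t+2L+1}+L$ in $\mathcal A$. Then every word of $\mathcal A$ has weight at most $\dim\mathcal A+t+2L$.*

**Lemma 4.4.** *Let $F$ be a nonzero predicate such that $\hat F$ is constant on the cosets of a subspace $C$, and nonzero on at most $N$ of them. Suppose that $\deg F\le\dim C+t$. Then $F$ is a disjoint union of at most $2^u$ odd flats of codimension $\dim C+u$, where $u$ is at most a function of $t$ and $N$.*

Both proofs start from the same observation. Let $w$ be a word of largest weight in a coset of a subspace $C$. No nonzero word of $C$ vanishes on $\operatorname{supp}w$, since adding it to $w$ would increase the weight. Hence there are a set $I\subseteq\operatorname{supp}w$ of size $\dim C$ and a basis $(r_i)_{i\in I}$ of $C$ such that $r_i$ restricts to the $i$th unit vector on $I$.

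*Proof of Lemma 4.3.* Let $C$ be the direction space of $\mathcal A$, and choose $w\in\mathcal A$, $I$ and $r_i$ as above. Suppose that $\operatorname{supp}w\setminus I$ contains a set $J$ of size $t+2L+1$. Call $r_i+r_j$ a *move* if $r_i$ and $r_j$ agree on $J$. The moves span a subspace $C'$ of codimension at most $2^{|J|}$ in $C$.

The direction space of each covering subspace therefore meets $C'$ in codimension at least $L$. So we can choose, one after another, a linear functional constant on each covering subspace, in such a way that these functionals are linearly independent on $C'$. By adding at most $L$ moves to $w$, we can give the functionals any prescribed values. In particular, we can reach a word outside all the covering subspaces.

This word is $1$ throughout $J$ and has at most $2L$ zeros in $I$. Its weight is at least $(d-t-2L)+(t+2L+1)>d$, a contradiction. ∎

*Proof of Lemma 4.4.* The hypothesis on $\hat F$ implies that $F$ is supported on the subgroup $V=C^\perp$. On $V$, it is a linear combination of characters, one from each coset in the spectrum, and we may choose these representatives freely. Since $\hat F(0)>0$, the spectrum contains $C$.

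Choose $w\in C$, $I$ and $r_i$ as above, so that $w=\sum_{i\in I}r_i$. The set $J=\operatorname{supp}w\setminus I$ has size at most $t$. Let $Z$ be the complement of $\operatorname{supp}w$, and let $R_i=Z\cap\operatorname{supp}r_i$. For $I'\subseteq I$, the word $w+\sum_{i\in I'}r_i$ has weight at most $|I|+t$. Hence
$$\Bigl|Z\cap\operatorname{supp}\sum_{i\in I'}r_i\Bigr|\le|I'|+t.\tag{6}$$
In particular $|R_i|\le t+1$.

Take a maximal family of pairwise disjoint two-element sets $E_i\subseteq R_i$, indexed by some $I_0\subseteq I$. Join distinct $i,j\in I_0$ if $R_i$ meets $E_j$ or $R_j$ meets $E_i$. This graph has at most $t|I_0|$ edges, so it has an independent set $I'$ of size at least $|I_0|/(2t+1)$. The support of $\sum_{i\in I'}r_i$ contains every $E_i$ with $i\in I'$, so (6) gives $|I'|\le t$. Thus $|I_0|\le t(2t+1)$. Put $Z_0=\bigcup_{i\in I_0}R_i$. By maximality, every $R_i$ has at most one element outside $Z_0$.

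Each coset in the spectrum contains a word that is $1$ throughout $I$, and this word has at most $t$ other ones. Adding $w$ gives a representative of weight at most $2t$ that avoids $I$. Let $U$ be the union of $J$, $Z_0$ and the supports of these representatives. Then $U\cap I=\emptyset$, and
$$u=|U|\le t+t(2t+1)(t+1)+2tN.$$

Fix the variables in $U$. On the resulting part of $V$, the function $F$ is constant. The equations $\chi_{r_i}(x)=1$ that define $V$ now read either $x_i=\pm1$, or $x_i=\pm x_j$ with $\{j\}=R_i\setminus U$. So this part is a flat of codimension $|I|+u$. Its free blocks are the sets $\{j\}\cup\{i:j\in R_i\}$ for $j\in Z\setminus U$. Since $w=\sum r_i$ vanishes at $j$, each of them has odd size. ∎

**Corollary 4.5.** *For some bounded $N$, the predicate $P$ is a disjoint union of at most $N$ odd flats, each of codimension between $d-N$ and $d+N$.*

*Proof.* Write $F_b$ from Lemma 4.2 as a union of distinct cosets $y_jW_b$. For $S\in C_b$ we have $\hat F_b(S)=2^{-k_b}\sum_j\chi_S(y_j)$, and $\hat F_b$ vanishes elsewhere. Let
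$$C=\{S\in C_b:\chi_S(y_j)=1\text{ for all }j\}.$$
Then $d-2L\le\dim C\le d+L$. Moreover, $\hat F_b$ is constant on the cosets of $C$ and nonzero on at most $2^L$ of them.

A word of weight above $d$ in the spectrum of $F_b$ must cancel in $P$, so it lies in some other $C_c$. By Lemma 4.2, we may apply Lemma 4.3 with $t=2L$ to each coset in the spectrum. It gives $\deg F_b\le\dim C+4L$. Now apply Lemma 4.4. ∎

### 4.3. Grouping the flats

The *hull* of a nonempty set is the smallest flat containing it.

**Lemma 4.6.** *Let $H$ and $H'$ be flats with $\dim H'\le\dim H+u$. Let $Y$ be a union of at most $s$ blocks of $H$, including the root. Suppose that every equation $x_a=\pm x_b$ that is valid on $H'$ but not on $H$ has $a,b\in Y$. Then the hull of $H\cup H'$ has dimension at most $\dim H'+2s(s+u)$.*

*Proof.* A block of $H'$ that contains an index outside $Y$ lies inside one block of $H$, with consistent signs. It is therefore also a block of the hull.

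It follows that $Y$ is a union of blocks of $H'$, and that $H'$ has at least as many blocks outside $Y$ as $H$ does. So $H'$ has at most $s+u$ blocks inside $Y$. Each of these splits into at most $2s$ blocks of the hull, according to the block of $H$ containing an index and the product of its signs in the two flats. ∎

*Proof of Theorem 3.2.* We group the flats of Corollary 4.5 into clusters. We maintain a number $R$ such that the hull of every cluster has codimension at least $d-R$. Initially each flat is its own cluster and $R=N$. Put
$$u=R+N,\qquad s=2Nu+2N+1,\qquad R'=R+2s(s+u).$$
If the hull of the union of two clusters has codimension at least $d-R'$, merge them, replace $R$ by $R'$, and repeat. There are fewer than $N$ merges, so $R$ stays bounded.

Let $P_b$ be the union of the flats in a final cluster $b$, and let $H_b$ be its hull. The codimension of $H_b$ lies between $d-R$ and $d+N$.

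*Each $P_b$ is simple.* Every flat of the cluster arises from $H_b$ by merging blocks, with a loss of at most $u$ in dimension. So at most $2u$ blocks of $H_b$ are involved. Call a block of $H_b$ *passive* if it is a free block of every flat in the cluster, and *active* otherwise. Passive blocks have odd size, and there are at most $2Nu+1$ active blocks, counting the root. Hence $P_b$ has the form (1), where $\mathcal B$ is the set of passive blocks and $g$ accepts at most $2^{2Nu}$ inputs.

*Each $P_b$ has degree at most $d$.* Begin with $f=P_b$, and mark the active blocks of $H_b$. We treat the other clusters $c$ in turn, marking at most two more blocks each time, so at most $s$ blocks are ever marked.

Since $b$ and $c$ were not merged, Lemma 4.6 provides an equation $x_a=\tau x_{a'}$ that is valid on $H_c$ but not on $H_b$, with $a$ in an unmarked block $B$. We multiply $f$ by $\ell_c=x_a-\tau x_{a'}$, and mark the blocks of $a$ and $a'$.

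We claim that this raises the degree of $f$. Because $B$ was unmarked, $f=\mathrm{EQ}(\sigma_ix_i:i\in B)\,f'$, where $f'$ is nonzero and does not depend on $x_B$. So $\deg f=|B|-1+\deg f'$. Expand $f\ell_c$ in the variables of $B$. Since $|B|$ is odd, the coefficient of $\chi_B$ is
$$2^{-|B|}\chi_B(\sigma)\,\bigl(\ell_c|_{x_B=\sigma}-\ell_c|_{x_B=-\sigma}\bigr)\,f'.$$
The difference in parentheses is $2\sigma_a$ if $a'\notin B$. If $a'\in B$, it is $4\sigma_a$, because the equation is not valid on $H_b$. In both cases $f\ell_c$ is nonzero and has degree at least $|B|+\deg f'=\deg f+1$.

Suppose there are $q$ other clusters. Each $\ell_c$ vanishes on $P_c$, so $P_b\prod_c\ell_c=P\prod_c\ell_c$. The left side has degree at least $\deg P_b+q$, and the right side has degree at most $d+q$. Thus $\deg P_b\le d$.

By Lemma 2.1, every $P_b$ has density at least $2^{-d}$, so there are at most $K$ clusters. ∎

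## 5. Quality of the Relaxation

We now show that a loss of order $1/d$ in Theorem 3.1 cannot be avoided. Write $d=2m+e$ with $e\in\{0,1\}$. We use the predicate
$$T=\Bigl(\frac{1+z}2\Bigr)^{e}\ \prod_{t=1}^m\mathrm{EQ}(x_{1t},x_{2t},x_{3t}),$$
where the variable $z$ is present only if $e=1$. It has $k=3m+e$ variables, degree $d$, and density $2^{-d}$.

**Theorem 5.1.** *For every $d\ge8$ there is an instance, all of whose constraints apply $T$ to literals, with*
$$\frac{Z^*}{Z_R}<\Bigl(4-\frac1{100d}\Bigr)2^{-d}.$$

We define two distributions $\mu_A$ and $\mu_B$ on $\{-1,1\}^k$. To do well on the first, an assignment must correlate with the vectors. The second penalizes such correlation.

Both begin with a coin whose probability of heads is $p$, where $p_A=(1+1/m)/4$ and $p_B=1/4$. On heads, each triple is $\pm(1,1,1)$ with an independent uniform sign, and $z=1$. On tails, $z$ is chosen independently with mean $-p/(1-p)$, and each triple has the form $sh_a$. Here $s$ is a sign, and $h_a\in\{-1,1\}^3$ has its only $-1$ in position $a$. The choices on tails are as follows.

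- In $\mu_A$, all the $s$ and $a$ are uniform and independent.
- In $\mu_B$, we form $q=\lfloor m/4\rfloor$ *pairs* of triples. The remaining $m-2q\ge2q$ triples are *singles*. Different pairs and singles are chosen independently.
  - In a single, $s$ is uniform and $a$ is independently uniform on $\{2,3\}$.
  - In a pair $(sh_a,s'h_{a'})$, the values $s,a,a'$ are uniform and independent. We set $s'=-s$ if $a'=1$ and $s'=s$ if $a'=2$. If $a'=3$, then $s'$ is a fresh uniform sign.

In both distributions $T$ holds with probability $p$, and every variable has mean zero. Direct calculation gives the following correlations, and all others are zero.

- In $\mu_A$, two variables of a triple have correlation $(4p_A-1)/3=1/(3m)$.
- In a single, the three correlations are $1/4$, $1/4$ and $-1/2$.
- Between the two triples of a pair, the matrix of correlations is
$$\Gamma=\tfrac34\cdot\tfrac13(h_1+h_2+h_3)\cdot\tfrac13(h_2-h_1)^{\mathsf T}=\frac16\begin{pmatrix}1&-1&0\\1&-1&0\\1&-1&0\end{pmatrix}.$$

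For either distribution, let $\Sigma$ be its covariance matrix. Let $G_1,\dots,G_k\in\mathbb R^N$ be the rows of a matrix whose $N$ columns are independent centered Gaussians with covariance $\Sigma$. For a measurable $f:\mathbb R^N\to\{-1,1\}$ that is odd almost everywhere, define
$$\mathrm{val}(f)=2^d\,\mathrm E\,T\bigl(f(G_1),\dots,f(G_k)\bigr).$$

**Lemma 5.2.** *Let $m\ge4$ and $\lambda=1/336$. For every $N$ and every such $f$,*
$$\lambda\,\mathrm{val}_A(f)+\mathrm{val}_B(f)\le1+\lambda+\frac\lambda{2m}.$$

*Proof.* Let $W_j$ be the squared norm of the degree-$j$ part of the Hermite expansion of $f$. Only odd $j$ occur, and $\sum W_j=1$. Put
$$W=W_1,\qquad S(\rho)=\sum_jW_j\rho^j,\qquad D=\sum_{j\ge3}W_j2^{-j}.$$
For $\rho$-correlated Gaussian vectors, $\mathrm E f(G)f(G')=S(\rho)$.

Uncorrelated groups of the $G_i$ are independent, so $\mathrm{val}(f)$ is a product of nonnegative factors, one for each group. The variable $z$ contributes the factor $1$. For a triple $X=(G_1,G_2,G_3)$, we write $4\,\mathrm{EQ}=1+Q(X)$, where $Q(X)=\sum_{a<b}f(G_a)f(G_b)$.

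*The distribution $\mu_A$.* We have $S(\rho)\le W\rho+\rho^3$ for $0\le\rho\le1$, and $e^y\le1+2y$ on $[0,1]$. Hence
$$\mathrm{val}_A(f)=\Bigl(1+3S\bigl(\tfrac1{3m}\bigr)\Bigr)^m\le\exp\Bigl(W+\frac1{9m^2}\Bigr)\le1+2W+\frac1{m^2}.\tag{7}$$

*A single.* Its factor is
$$1+2S(\tfrac14)-S(\tfrac12)=1-\sum_{j\ge3}W_j\,(2^{-j}-2\cdot4^{-j})\le1-\tfrac34D.$$

*A pair.* Its triples $X$ and $X'$ are standard Gaussians in $\mathbb R^{3N}$, so $\mathrm EQ=0$ and the factor is $1+\mathrm E\,Q(X)Q(X')$. The cross-covariance of $X$ and $X'$ is $\Gamma\otimes I$, which has operator norm $\theta=1/\sqrt6$.

Let $Q_j$ be the degree-$j$ Hermite part of $Q$; only even $j\ge2$ occur. Rotating $X$ and $X'$ separately makes the cross-covariance diagonal, and rotations preserve Hermite degree. So parts of different degrees are uncorrelated, and
$$|\mathrm E\,Q_j(X)Q_j(X')|\le\theta^j\|Q_j\|^2.$$

The linear part of $f$ is $\sqrt W$ times a standard normal variable. Thus $Q_2(X)=W\sum_{a<b}\xi_a\xi_b$, and likewise for $X'$, where $\mathrm E\,\xi_a\xi'_c=\Gamma_{ac}$. By Wick's formula,
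$$\mathrm E\,Q_2(X)Q_2(X')=W^2\sum_{a<b}\ \sum_{c<c'}(\Gamma_{ac}\Gamma_{bc'}+\Gamma_{ac'}\Gamma_{bc})=-\frac{W^2}6.$$

The three products in $Q$ have disjoint Hermite supports, so $\sum_j\theta^j\|Q_j\|^2=3S(\theta)^2$. Using $S(\theta)\le\theta$ and $2\theta<1$, we see that the degrees $j\ge4$ contribute at most
$$3\bigl(S(\theta)^2-W^2\theta^2\bigr)\le6\theta\sum_{j\ge3}W_j\theta^j\le6\theta(2\theta)^3D=\tfrac43D.$$

*Combining the factors.* There are at least two singles for each pair, and $q\ge m/7$. Therefore
$$\mathrm{val}_B(f)\le\Bigl(1-\frac{W^2}6+\frac43D\Bigr)^q\Bigl(1-\frac34D\Bigr)^{2q}\le\exp\Bigl(-\frac{mW^2}{42}\Bigr).\tag{8}$$
Since $e^{-y}\le1-\frac12\min(y,1)$ for $y\ge0$, inequalities (7) and (8) give
$$\lambda\,\mathrm{val}_A(f)+\mathrm{val}_B(f)\le1+\lambda+\frac\lambda{m^2}+\max\Bigl\{2\lambda W-\frac{mW^2}{84},\ 2\lambda-\frac12\Bigr\}.$$
The maximum is at most $84\lambda^2/m=\lambda/(4m)$. Also $\lambda/m^2\le\lambda/(4m)$. ∎

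*Proof of Theorem 5.1.* Fix a small $\eta>0$. Partition $\mathbb R^N$, up to a null set, into finitely many narrow cones that come in opposite pairs $\pm c$. Each pair is one Boolean variable, and its two cones are the two literals. Choose a unit vector $u_c$ in each cone, with $u_{-c}=-u_c$.

For each of the two distributions, call a tuple of cones $(c_1,\dots,c_k)$ *good* if
$$|u_{c_a}\cdot u_{c_b}-\Sigma_{ab}|\le\eta/k^2\qquad\text{for all }a\ne b.$$
Take $N$ large, and then take the cones narrow enough. By the law of large numbers, the tuple of cones containing $(G_1,\dots,G_k)$ is good with probability at least $1-\eta$. A good tuple involves $k$ distinct variables, since $|\Sigma_{ab}|\le1/2$ for $a\neq b$.

Place the constraint $T$ on each good tuple. Its weight is the probability of that tuple, multiplied by $\lambda$ in the case of $\mu_A$. An assignment defines an odd function $f$, so Lemma 5.2 gives
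$$Z^*\le2^{-d}\Bigl(1+\lambda+\frac{\lambda}{2m}\Bigr).$$

To bound $Z_R$ from below, put $v_c=\sqrt{1-\eta}\,u_c+\sqrt\eta\,e_c$. Here the $e_c=-e_{-c}$ are unit vectors in new orthogonal directions, one direction for each variable. Let $v_0$ be orthogonal to all these vectors. For a good tuple from the distribution $\mu$, use the local distribution $(1-\eta)\mu+\eta\nu$, where
$$\nu(x)=2^{-k}\Bigl(1+\frac{1-\eta}\eta\sum_{a<b}(u_{c_a}\cdot u_{c_b}-\Sigma_{ab})\,x_ax_b\Bigr).$$
Because the tuple is good, $\nu$ is a probability distribution. The mixture has means $0$ and correlations $(1-\eta)\,u_{c_a}\cdot u_{c_b}=v_{c_a}\cdot v_{c_b}$. So this solution is feasible, and
$$Z_R\ge(1-\eta)^2(\lambda p_A+p_B)=\frac{(1-\eta)^2}4\Bigl(1+\lambda+\frac\lambda m\Bigr).$$
As $\eta\to0$, the resulting upper bound on $2^dZ^*/Z_R$ tends to
$$4\Bigl(1-\frac1{674m+2}\Bigr)\le4-\frac4{338d}<4-\frac1{100d}.\qquad∎$$

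## 6. Hardness of Approximation

In this section the weights of an instance sum to $1$.

**Theorem 6.1.** *For every $d\ge3$ and $\epsilon>0$, it is NP-hard to distinguish instances of MAX DEG-$d$ with $Z^*\ge1-\epsilon$ from those with $Z^*\le4\cdot2^{-d}+\epsilon$. For $d=4$, the second bound can be lowered to $2\cdot2^{-d}+\epsilon$.*

**Theorem 6.2.** *Assume the UGC. For every $d\ge8$, it is NP-hard to approximate MAX DEG-$d$ within $(4-\frac1{100d})2^{-d}$.*

*Proof of Theorem 6.1.* We use the Boolean case of Theorem 1.1 of Chan [2016], which states the following. Let $P$ be a proper subgroup of $\{-1,1\}^k$, with $k\ge3$, such that every two coordinates of a uniformly random element of $P$ are independent and unbiased. Then, for constraints applying $P$ to literals, it is NP-hard to distinguish $Z^*\ge1-\epsilon$ from $Z^*\le\delta(P)+\epsilon$.

Write $d=2m+e$ as before. Let $P$ accept a $3\times m$ sign matrix $(x_{at})$, together with a bit $z$ if $e=1$, when there are signs $r_1,r_2,r_3,s_1,\dots,s_m$ with
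$$x_{at}=r_as_t\quad\text{for all }a,t,\qquad\text{and}\qquad z=r_1r_2\quad\text{if }e=1.$$
This is a subgroup of order $2^{m+2}$, so $\delta(P)=2^{m+2-3m-e}=4\cdot2^{-d}$. Its coordinates are distinct nonconstant monomials in $r$ and $s$, so they are unbiased and pairwise independent.

Normalizing $r_1=1$ makes the signs unique. Hence
$$P=\sum_{r_2,r_3\in\{-1,1\}}\Bigl(\frac{1+r_2z}2\Bigr)^{e}\ \prod_{t=1}^m\mathrm{EQ}(x_{1t},\,r_2x_{2t},\,r_3x_{3t}),$$
which has degree at most $2m+e=d$.

For $d=4$, take instead the Hamming code of length $7$, which has density $1/8$. Every nonzero word of its dual has weight $4$. So its indicator has degree $4$, and its coordinates are unbiased and pairwise independent. ∎

*Proof of Theorem 6.2.* Raghavendra [2008] proved the following for any finite family of predicates. If some instance has optimum $s$ and basic semidefinite value $c$, then under the UGC it is NP-hard, for every $\epsilon>0$, to distinguish optimum at least $c-\epsilon$ from optimum at most $s+\epsilon$. For Boolean variables his relaxation is (R), written in terms of the vectors $(v_0\pm v_i)/2$. Apply this result to the instance of Theorem 5.1, with $\epsilon$ small. ∎

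A nonconstant predicate $P$ is *approximation resistant* if, for constraints applying $P$ to literals, it is NP-hard for every $\epsilon>0$ to distinguish $Z^*\ge1-\epsilon$ from $Z^*\le\delta(P)+\epsilon$. Since densities are multiples of $2^{-d}$, our bounds give an exact answer for such predicates.

**Corollary 6.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all sufficiently large $d$, the least density of an approximation resistant predicate of degree at most $d$ is exactly $4\cdot2^{-d}$.*

*Proof.* The predicate of Theorem 6.1 has this density. By Lemma 2.1, any smaller density is at most $3\cdot2^{-d}$. For $d>c_0$, the guarantee of Theorem 3.1 is strictly larger than that. ∎

## 7. Concluding Remarks

The three-variable term in the program (Q″) turns out to govern all large degrees. It costs two units of degree and holds with probability $1/4$. Any number of disjoint copies can hold simultaneously with probability $1/4$ while all the variables remain pairwise independent. Theorem 3.2 shows that, in large degree, no predicate hides its satisfying assignments from the relaxation much more efficiently.

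We have not determined the exact threshold for any fixed $d\ge3$. The case $d=4$ is particularly attractive: is the bound $1/8$ given by the Hamming code optimal? Our two constants in the term of order $1/d$ are also far apart. A proof of Theorem 3.2 for $K\le7$ that avoids Theorem 4.1 and the repeated merging might give a reasonable value of $c_0$. Finally, our hard instances are not perfectly satisfiable, and satisfiable instances built from the predicate of Theorem 6.1 can be solved by Gaussian elimination. The threshold for satisfiable instances of MAX DEG-$d$ remains open.

## References

Austrin, P. 2010. Towards sharp inapproximability for any 2-CSP. *SIAM J. Comput. 39*.

Austrin, P., and Mossel, E. 2009. Approximation resistant predicates from pairwise independence. *Comput. Complexity 18*.

Bakshi, A. 2026. On the approximability of Boolean Max-$k$-CSP. arXiv:2608.05331.

Brakensiek, J., Huang, N., Potechin, A., and Zwick, U. 2021. On the mysteries of MAX NAE-SAT. In *Proc. SODA*.

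Chan, S. O. 2016. Approximation resistance from pairwise-independent subgroups. *J. ACM 63*.

Charikar, M., Makarychev, K., and Makarychev, Y. 2009. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms 5*.

De, A., and Mossel, E. 2013. Explicit optimal hardness via Gaussian stability results. *ACM Trans. Comput. Theory 5*. arXiv:1202.5258.

Feige, U., and Langberg, M. 2006. The RPR² rounding technique for semidefinite programs. *J. Algorithms 60*.

Feige, U., and Schechtman, G. 2002. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures Algorithms 20*.

Goemans, M. X., and Williamson, D. P. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM 42*.

Green, B., and Sanders, T. 2008. Boolean functions with small spectral norm. *Geom. Funct. Anal. 18*. arXiv:math/0605524.

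Hast, G. 2005. Approximating Max $k$CSP: outperforming a random assignment with almost a linear factor. In *Proc. ICALP*.

Jansen, B. M. P., and Włodarczyk, M. 2020. Optimal polynomial-time compression for Boolean Max CSP. In *Proc. ESA*.

Karnin, Z. S., and Shpilka, A. 2009. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *Proc. CCC*.

Kasami, T., and Tokura, N. 1970. On the weight structure of Reed–Muller codes. *IEEE Trans. Inform. Theory 16*.

Khot, S. 2002. On the power of unique 2-prover 1-round games. In *Proc. STOC*.

Makarychev, K., and Makarychev, Y. 2014. Approximation algorithm for non-Boolean Max-$k$-CSP. *Theory Comput. 10*.

Makarychev, Y. 2026. Sharp analysis of Gaussian rounding for Boolean Max $k$-CSP. arXiv:2608.07800.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Comput. Complexity 4*.

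Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC*.

Rothschild, B. L., and van Lint, J. H. 1974. Characterizing finite subspaces. *J. Combin. Theory Ser. A 16*.

Samorodnitsky, A., and Trevisan, L. 2006. Gowers uniformity, influence of variables, and PCPs. In *Proc. STOC*.

Xie, N., Xu, S., and Xu, Y. 2021. A generalization of a theorem of Rothschild and van Lint. arXiv:2103.16811.
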